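# SAFE ADAPTIVE DISTRIBUTION FUNCTION ESTIMATION: A CRITERION FOR EVERY WEIGHTED QUADRATIC RISK, UP TO THE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider densities on $[0,1]$ that are bounded away from zero and lie in a given Hölder ball of order $\alpha$. Call an estimator of the distribution function *safe* if its mean squared error, integrated against a weight measure $\mu$, never exceeds that of the empirical distribution function on this ball. We ask what fraction of the best possible gain on a ball of order $\beta>\alpha$ a safe estimator can keep. For all large $n$ and every finite $\mu$, which may depend on $n$, this fraction lies between constant multiples of $\rho$ and $\rho\log(e/\rho)$. Here $\rho$ is an explicit function of the errors made in approximating $\mu$ by zero, one and two points, the endpoints being free. This gives a necessary and sufficient condition for adaptation at constant cost. The cost is polynomial for one fixed point, logarithmic for two, and constant for three or more. It is constant on a strip of any width that touches an endpoint, but not on a short interior window. An exact two-point calculation shows that the logarithm in the upper bound is needed.

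*2020 Mathematics Subject Classification.* 62G05, 62G20, 62C20.

*Key words and phrases.* Boundary effects, cumulative distribution function, second order risk, adaptation, Stein effect.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$ on $[0,1]$, and let $F_n$ be the empirical distribution function. If $F$ is twice continuously differentiable, the kernel estimator of Nadaraya [19] with bandwidth $h$ has, at an interior point, the mean squared error

$$\frac{F(x)(1-F(x))}{n}-c_1f(x)\frac hn+c_2f'(x)^2h^4+o\Big(\frac hn+h^4\Big);\tag{1.1}$$

see Azzalini [4] and Reiss [20]. The negative term is the gain from smoothing. Near an endpoint where $f$ does not vanish, a bias of order $h$ can destroy it. Corrections were proposed by Koláček and Karunamuni [15], Tenreiro [22], Zhang et al. [23], and Almi and Sayah [1]. Lyu et al. [18] give recent boundary and deficiency calculations for Poisson smoothing.

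The best bandwidth depends on the unknown smoothness, so in practice it is chosen from the data, as in [1]. Can any rule collect the gain when $f$ is smooth, and still be as good as $F_n$ when $f$ is rougher? The answer turns out to depend on where the error is measured: at a point, over the boundary region $]1-h,1]$, or over the whole interval. We treat all these criteria together by integrating the mean squared error against an arbitrary measure $\mu$.

Fix two orders of smoothness $\alpha<\beta$. Put $h_s=n^{-1/(2s+1)}$, $\delta(x)=\min(x,1-x)$ and

$$D(x,A)=\min\{h_\beta,\ \operatorname{dist}(x,A\cup\{0,1\})\}.$$

For $k=0,1,2$ define

$$q_k=\min_{A\subset[0,1],\,|A|\le k}\int D(x,A)\,d\mu(x),\qquad \kappa=\int(\delta\wedge h_\alpha)\,d\mu,\qquad Q_k=q_k+\kappa,\tag{1.2}$$

and set

$$\rho=\frac{\sqrt{Q_1/Q_0}}{\log(eQ_1/Q_2)}.\tag{1.3}$$

Let $\mathrm{eff}_n(\mu)$ be the fraction of the minimax gain at smoothness $\beta$ that can be kept by an estimator which is never worse than $F_n$ at smoothness $\alpha$. For Hölder balls of densities bounded away from zero, our main result is

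$$c\,\rho\ \le\ \mathrm{eff}_n(\mu)\ \le\ C\,\rho\log(e/\rho),\qquad n\ge n_0,\tag{1.4}$$

where $c$, $C$ and $n_0$ do not depend on $\mu$. In particular, a fixed fraction can be kept if and only if $Q_2/Q_0$ stays away from zero.

The closest earlier results are those of Golubev and Levit [13, 14] and Efromovich [9], who developed second order minimax and adaptive estimation of $F$ under integrated risk. Our subject is how the possibility of adaptation depends on the weight, under exact domination of $F_n$. For first order risk, pointwise adaptation costs only a logarithm [7, 16], and Cai and Low [8] studied shrinking neighbourhoods. Gain under a risk constraint in parametric models was studied by Efron and Morris [10], Bickel [5] and Armstrong et al. [2].

Several ideas in the proofs are borrowed. The role of dimensions one, two and three comes from Brown [6] and Stein [21]. We also use the van Trees method [12], the sampling rule of Arthur and Vassilvitskii [3], the multiple shrinkage of George [11], and unbiased estimation of Fourier approximations as in Lepski et al. [17].

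Section 2 contains the estimators, the theorems and their proofs. Section 3 applies them to points and windows, and Section 4 concludes.

## 2. ASSUMPTIONS AND MAIN RESULTS

For $s>0$ and $p=\lceil s\rceil-1$, let $\|f\|_s$ be the maximum of $\|f^{(j)}\|_\infty$, $0\le j\le p$, and of the Hölder seminorm of order $s-p$ of $f^{(p)}$ on $[0,1]$. Let $\mathcal F_s$ be the set of densities with $f\ge1/L$ and $\|f\|_s\le L$. These classes decrease as $s$ increases. We assume throughout:

- $A_1$: the numbers $0<\alpha<\beta$ and $L>1$ are given, and $f\in\mathcal F_\alpha$.
- $A_2$: $\mu$ is a given nonzero finite Borel measure on $(0,1)$, which may depend on $n$.

The positive constants $c,C$ depend only on $\alpha,\beta,L$, and on $K$ in lemmas where a constant $K$ is given. All statements hold for $n\ge n_0$, with the same dependence. The sign $\asymp$ means inequalities in both directions with such constants. The unit mass at $x$ is written $[x]$.

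Write an estimator as $F_n+g$, and put $\xi_x=1_{[0,x]}-F(x)$. Its gain at $x$ is

$$\begin{aligned}G_x(g,f)&=nE\{F_n(x)-F(x)\}^2-nE\{F_n(x)+g(x)-F(x)\}^2\\&=-2E\Big[g(x)\sum_i\xi_x(X_i)\Big]-nEg(x)^2,\end{aligned}$$

and $G_\mu=\int G_x\,d\mu(x)$. We call $g$ *safe* if $G_\mu(g,f)\ge0$ for all $f\in\mathcal F_\alpha$. Define

$$\mathcal M_n=\sup_g\inf_{f\in\mathcal F_\beta}G_\mu,\qquad \mathcal S_n=\sup_{g\text{ safe}}\ \inf_{f\in\mathcal F_\beta}G_\mu,\qquad \mathrm{eff}_n(\mu)=\frac{\mathcal S_n}{\mathcal M_n}.$$

Note that $\kappa\le q_0\le n\kappa$, so $Q_0\asymp q_0$. Theorems 2.1–2.3 below together prove (1.4).

**Remark 2.1.** The gain is concave in $g$ and vanishes at $g=0$. Truncating an estimator to $[0,1]$ can only increase $G_x$, so in upper bounds we may take $g$ bounded. Projection in $L^2(\mu)$ onto the nondecreasing $[0,1]$-valued functions can only increase $G_\mu$. Thus all our estimators can be made monotone.

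**Remark 2.2.** Let $\nu$ be a random finitely supported measure, independent of the data, whose mean satisfies $p\,\mathbb E\nu\le\mu$ for some $p>0$. Let $g_\nu$ be corrections with $\int g_\nu^2d\nu$ bounded. Take for $g$ a jointly measurable density of $p\,\mathbb E[g_\nu\nu]$ with respect to $\mu$. By Cauchy–Schwarz, $\int g^2d\mu\le p\,\mathbb E\int g_\nu^2d\nu$. The linear term of the gain is preserved, so for every $f$,

$$G_\mu(g,f)\ge p\,\mathbb E\,G_\nu(g_\nu,f).\tag{2.1}$$

### 2.1. The Gain When the Smoothness Is Known

We first need the familiar order of the gain, in a form that is uniform in $\mu$.

Fix a bounded function $\psi$ supported in $[-\frac12,\frac12]$, orthogonal to the polynomials of degree at most $\lceil\beta\rceil$, with $\int_{-1/2}^0\psi=-1$. It exists because a step function is not a polynomial. For $0<d\le\delta(x)\wedge h_\beta$ put $\psi_{x,d}(t)=d^{-1}\psi((t-x)/d)$. If $f\in\mathcal F_s$ with $\alpha\le s\le\beta$, Taylor's formula gives

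$$|E\psi_{x,d}|\le Cd^s,\qquad E\psi_{x,d}^2\le C/d,\tag{2.2}$$

$$E[\xi_y\psi_{x,d}]=f(y)\int_0^y\psi_{x,d}+O(n^{-c})\qquad\text{if }|y-x|<d/2.\tag{2.3}$$

If $|y-x|\ge d/2$, then $\xi_y$ is almost everywhere constant on the support of $\psi_{x,d}$, and

$$|E[\xi_y\psi_{x,d}]|\le|E\psi_{x,d}|.\tag{2.4}$$

**Theorem 2.1.** *Under $A_1$ and $A_2$, $\mathcal M_n\asymp q_0$.*

*Proof.* Put $d=\delta(x)\wedge h_s$ and $g^s(x)=\epsilon d\,n^{-1}\sum_i\psi_{x,d}(X_i)$. Then $F_n+g^s$ is a kernel estimator whose bandwidth shrinks near the endpoints. For a small constant $\epsilon$ and $f\in\mathcal F_s$, (2.2) and (2.3) give

$$G_x(g^s,f)\ge\epsilon d/L-C\epsilon^2d\,(nd^{2s+1}+1)\ge c\,(\delta(x)\wedge h_s).\tag{2.5}$$

Taking $s=\beta$ proves the lower bound.

For the upper bound, let $u$ be bounded and $f_t\propto fe^{tu}$. Then $\partial_tE_{f_t}g(x)|_{t=0}=E[g(x)\sum_i(u(X_i)-Eu)]$. Consequently

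$$G_x\le-2\,\partial_tE_{f_t}g(x)|_{t=0}-\frac n2Eg(x)^2+2\operatorname{Var}_f(1_{[0,x]}-u).\tag{2.6}$$

Fix $c_0\in(0,1]$ such that $\|\phi\|_s\le2c_0$ implies $e^\phi/\int e^\phi\in\mathcal F_s$ for $s\in\{\alpha,\beta\}$. Fix a smooth nonincreasing $H$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $H_{y,h}(t)=H((t-y)/h)$, so that $\|H_{y,h}\|_s\le Ch^{-s}$ for $h\le1$.

Choose $I$ with $2^{-I}\le h_\beta<2^{1-I}$. Put $\phi_{00}=H_{0,1}$ and

$$\phi_{ij}=H_{j2^{-i},\,2^{-i}}-H_{\lfloor j/2\rfloor2^{1-i},\,2^{1-i}},\qquad 1\le i\le I,\quad 0\le j<2^i.$$

Let the $U_{ij}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and define the random function

$$\Phi=\sum_{i,j}s_iU_{ij}\phi_{ij},\qquad s_i=\epsilon\,2^{-\beta(I+i)/2}.$$

At level $i$ the supports have bounded overlap, so this level has $\beta$-norm at most $Cs_i2^{i\beta}$. Hence $\|\Phi\|_\beta\le c_0$ for small $\epsilon$.

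The sum $u=\sum_{i\le I}\phi_{i,\lfloor2^ix\rfloor}$ telescopes, and it equals $1_{[0,x]}$ outside an interval of length $2^{-I}$. Adding $tu$ to $\Phi$ shifts one coefficient at each level. The Fisher information of the prior for this shift is $\pi^2\sum_is_i^{-2}\le Cnh_\beta$.

Now let $f\propto e^{\Phi+\phi}$, where $\phi$ is any fixed function with $|\phi|\le1$. Average (2.6) over $\Phi$ and integrate by parts. After completing the square, the first two terms contribute at most $2/n$ times this information. Since also $G_x\le F(x)(1-F(x))$, we obtain

$$E_\Phi G_x(g,f)\le C\,(\delta(x)\wedge h_\beta)\qquad\text{for all }x\text{ and }g.\tag{2.7}$$

Take $\phi=0$ and integrate against $\mu$. □

**Remark 2.3.** By (2.5), $G_\mu(g^\alpha,f)\ge c\kappa$ on $\mathcal F_\alpha$. Suppose that $G_\mu(g,f)\ge B(f)-C\kappa$ on $\mathcal F_\alpha$, where $B\ge0$. By concavity, for a small constant $\epsilon$ the correction $\frac12g^\alpha+\epsilon g$ is safe and gains at least $\epsilon B(f)$.

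### 2.2. A Safe Estimator for an Arbitrary Weight

The estimator selects at most three points at random from $\mu$ and estimates the jump of $f$ at each of them. It applies a nonlinear vector field to these estimates, and then averages over the selection.

First let $\nu=\sum_{l\le k}m_l[x_l]$, with $k\le3$ distinct points, $m_l>0$ and $\delta(x_l)\ge h_\alpha$. Put $N=\lceil n/2\rceil$. Let $\hat f_l$ be the histogram estimate on $[x_l-h_\alpha,x_l+h_\alpha]$ computed from the last $n-N$ observations and truncated to $[1/L,L]$. Then

$$r_l:=E(1/\hat f_l)=1/f(x_l)+O(n^{-c}).$$

To a bounded $\mathbb R^k$-valued statistic $T$ of the first $N$ observations we attach the correction

$$g_T(x_l)=\frac{T_l}{\hat f_l\sqrt{nm_l}}.$$

Deleting one observation from the count changes $1/\hat f_l$ by at most $C/(nh_\alpha)$, and only with probability at most $Ch_\alpha$. Therefore $\sum_{i>N}|E[\xi_{x_l}(X_i)/\hat f_l]|\le C$. Independence of the two subsamples now gives

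$$G_\nu(g_T,f)\ge2S(T)-L^2E|T|^2-C\sum_l\sqrt{m_l/n}\;E|T|,\tag{2.8}$$

where

$$S(T)=-\sum_lr_l\sqrt{m_l/n}\sum_{i\le N}E[\xi_{x_l}(X_i)T_l].$$

We allow several bandwidths at each point, for use in Section 2.4. Let $p=(j,l)$ range over $0\le j\le J$ and $1\le l\le k$, where $J\le\log n$. Choose $d_p\in[h_\alpha,\delta(x_l)\wedge h_\beta]$ and $a_p>0$ with $Km_ld_pa_p^2\ge1$, and put

$$z_p=\sqrt{\frac n{m_l}}\ \frac1N\sum_{i\le N}\psi_{x_l,d_p}(X_i).$$

Let $z'$ be the same vector with the term $i=1$ omitted. By (2.2),

$$\operatorname{Var}z_p'\le Ca_p^2,\qquad\text{and}\qquad Ez_p'^{\,2}\le Ca_p^2\ \text{ if }f\in\mathcal F_s\text{ and }d_p\le h_s.\tag{2.9}$$

For an $\mathbb R^k$-valued function $\gamma(z)$, write $\operatorname{Div}\gamma=\sum_{j,l}\partial\gamma_l/\partial z_{jl}$.

**Lemma 2.1.** *Assume that whenever $i\ne l$ and $|x_i-x_l|<d_{jl}/2$, we have $J=0$, $i>l$ and $m_i\le Km_l$. Let $\kappa'\ge0$, and let $\gamma$, $R>0$ and $V>0$ be smooth bounded functions such that, for all $p,q$,*

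$$|\gamma|+(a_p+|z_p|)|\partial_p\gamma|+a_pa_q|\partial_p\partial_q\gamma|+a_p|\partial_pR|\le KR,\tag{2.10}$$

$$\operatorname{Div}\gamma\ge V-\kappa',\qquad|\gamma|^2\le KV,\qquad|\partial_p\gamma|+R^2\le K(\log n)^2V.\tag{2.11}$$

*Then there is a correction $g_T$ such that, for all $f\in\mathcal F_\alpha$,*

$$G_\nu(g_T,f)\ge c\,EV(z')-C\Big(\kappa'+h_\alpha\sum_lm_l\Big).$$

*Proof.* Define $M_{il}=-\sqrt{m_i/m_l}\int_0^{x_i}\psi_{x_l,d_{0l}}$. This matrix is triangular, with unit diagonal and bounded entries, and it is the identity if $J>0$. Its inverse is therefore bounded. Take $T=\epsilon(M^\top)^{-1}\gamma(z)$ with $0<\epsilon\le1$.

The increment $\Delta=z-z'$ depends only on $X_1$. It satisfies $|\Delta_p|\le Ca_p(nh_\alpha)^{-1/2}$ and $NE\Delta_p^2\le Ca_p^2$. Thus $R\le2R(z')$ on the segment from $z'$ to $z$. By symmetry, independence and Taylor's formula,

$$\begin{aligned}\sum_{i\le N}E[\xi_x(X_i)\gamma(z)]&=NE[\xi_x(X_1)\{\gamma(z)-\gamma(z')\}]\\&=\sum_pNE[\xi_x(X_1)\Delta_p]\,E\partial_p\gamma(z')+O\big((\log n)^2ER(z')\big).\end{aligned}$$

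Take $x=x_i$ and $p=(j,l)$. If $|x_i-x_l|<d_p/2$, then $m_i/m_l$ is bounded, and (2.3) gives

$$-r_i\sqrt{m_i/n}\;NE[\xi_{x_i}(X_1)\Delta_p]=M_{il}+O(n^{-c}).$$

Otherwise $M_{il}=0$, and (2.4) gives $|NE[\xi_{x_i}(X_1)\Delta_p]|\le2|Ez_p'|$. In this case we use (2.9) and (2.10):

$$|Ez_p'|\,E|\partial_p\gamma(z')|\le KE\Big[R(z')\Big(1+\frac{|z_p'-Ez_p'|}{a_p}\Big)\Big]\le C\{ER(z')^2\}^{1/2}.$$

With all functions now evaluated at $z'$, it follows that

$$S(T)\ge\epsilon E\operatorname{Div}\gamma-Cn^{-c}\sum_pE|\partial_p\gamma|-C(\log n)^2\sum_l\sqrt{m_l/n}\,(ER^2)^{1/2}.$$

We also have $E|T|\le CER$ and $E|T|^2\le C\epsilon^2E(|\gamma|^2+n^{-c}R^2)$. Finally,

$$(\log n)^2\sqrt{m_l/n}\,(ER^2)^{1/2}\le m_lh_\alpha+\frac{(\log n)^4}{nh_\alpha}ER^2 .$$

Insert these bounds in (2.8) and use (2.11). The coefficient of $EV$ is $2\epsilon-C\epsilon^2-o(1)$, which proves the lemma for small $\epsilon$. □

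We next construct the field. Given $0<a_1\le a_2\le a_3$ and $z\in\mathbb R^3$, put

$$p_j=a_j^2+\sum_{l\le j}z_l^2,\qquad\chi_j=\frac{a_j^2}{p_j},\qquad\Lambda=\log\Big(e+\frac{a_3^2}{p_2}\Big),\qquad\Lambda_0=\log\Big(e+\frac{a_3^2}{a_2^2}\Big).$$

Define $\gamma=\gamma^{(1)}+6\gamma^{(2)}+49\gamma^{(3)}$, where

$$\gamma^{(1)}=\frac{\chi_2\chi_3\,(z_1,0,0)}{\Lambda_0\sqrt{p_1p_2}},\qquad\gamma^{(2)}=\frac{\chi_3\,(z_1,z_2,0)}{\Lambda p_2},\qquad\gamma^{(3)}=\frac z{p_3}.$$

The negative divergence of each of the first two fields will be paid for by the next one. Put $R=\chi_3p_2^{-1/2}+p_3^{-1/2}$ and $V=V_1+V_2+V_3+V_4$, with

$$V_1=\frac{\chi_1\chi_2\chi_3}{\Lambda_0\sqrt{p_1p_2}},\qquad V_2=\frac{\chi_2\chi_3}{\Lambda_0p_2},\qquad V_3=\frac{\chi_3}{\Lambda^2p_2},\qquad V_4=\frac1{p_3}.$$

**Lemma 2.2.** *Let $1\le k\le3$ and $a_3^2/a_2^2\le2n$. Set $z_l=0$ for $l>k$ and keep the first $k$ components of $\gamma$. Then (2.10) and (2.11) hold with an absolute constant $K$ and with $\kappa'=C\sum_{l>k}a_l^{-2}$.*

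*Proof.* We have $p_1\le p_2\le p_3$ and $1\le\Lambda\le\Lambda_0$. Differentiation gives

$$\operatorname{div}\gamma^{(1)}=V_1-\frac{\chi_2\chi_3z_1^2}{\Lambda_0\sqrt{p_1p_2}}\Big(\frac3{p_2}+\frac2{p_3}\Big)\ge V_1-5V_2 .$$

With $\omega=a_3^2/(ep_2+a_3^2)\ge1-ep_2/a_3^2$, it also gives

$$\operatorname{div}\gamma^{(2)}=\frac{2\chi_3}{p_2}\Big(\frac{\chi_2}\Lambda+\frac{(1-\chi_2)\omega}{\Lambda^2}\Big)-\frac{2(1-\chi_2)\chi_3}{\Lambda p_3}\ge V_2+V_3-8V_4 .$$

Since $\operatorname{div}\gamma^{(3)}\ge V_4$, we get $\operatorname{div}\gamma\ge V$.

Each component of each $\gamma^{(j)}$ is a ratio $z_l/\sqrt{p_j}$, $l\le j$, times a positive amplitude that is at most $R$. The amplitudes are products of constants, powers of the $p_i$ and $1/\Lambda$. Each differentiation in $z_l$ of a factor built on $p_i$ multiplies its bound by $Cp_i^{-1/2}$ if $l\le i$, and gives zero if $l>i$. Because $p_i\ge a_l^2+z_l^2$ for $l\le i$, this proves (2.10). The same rule, together with $\partial_1(z_1/\sqrt{p_1})=\chi_1/\sqrt{p_1}$, gives

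$$|\partial_l\gamma|+R^2\le C(V_1+\chi_3/p_2+V_4)\le C\Lambda_0^2V.$$

Also $|\gamma|^2\le C(V_3+V_4)$. Finally, $|\partial_l\gamma_l|\le Ca_l^{-2}$ for $l=2,3$, which accounts for the omitted components. □

**Theorem 2.2.** *Under $A_1$ and $A_2$, $\mathcal S_n\ge c\rho Q_0$.*

*Proof.* Let $k$ be the number of $l\in\{1,2,3\}$ with $q_{l-1}>2\kappa$. If $k=0$, then $g^\alpha$ suffices. Otherwise choose $x_1,\dots,x_k$ successively as follows. Put

$$D_l(x)=D(x,\{x_1,\dots,x_{l-1}\}),\qquad Z_l=\int D_l\,1\{D_l\ge h_\alpha\}\,d\mu .$$

The part of $\int D_l\,d\mu$ left out is at most $\kappa$, so

$$Z_l\ge\tfrac12\int D_l\,d\mu\ge Q_{l-1}/3.\tag{2.12}$$

Draw $x_l$ from $Z_l^{-1}D_l1\{D_l\ge h_\alpha\}\,d\mu$, and set $d_l=D_l(x_l)$ and $m_l=Z_l/d_l$. Then $\mathbb E(m_l[x_l])\le\mu$ and $h_\alpha\mathbb Em_l\le\kappa$.

We check the geometric condition of Lemma 2.1. If $i<l$, then $|x_i-x_l|\ge d_l$. Let $i>l$ and $W=\{x:|x-x_l|<d_l/2\}$. On $W$ we have $D_l\ge d_l/2$, so $\mu(W)\le4m_l$ by (2.12). The inequality $m_i>24m_l$ means that $D_i(x_i)/Z_i<1/(24m_l)$. Therefore

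$$\mathbb P(x_i\in W,\ m_i>24m_l\mid x_1,\dots,x_{i-1})\le\frac{\mu(W)}{24m_l}\le\frac16.$$

There are at most three pairs, so the condition holds with probability at least $1/2$. When it fails, use the correction $0$.

When it holds, apply Lemmas 2.1 and 2.2 with $J=0$ and $a_l=Q_{l-1}^{-1/2}$. This choice is allowed by (2.12), and $\kappa'\le C\kappa$ by the definition of $k$. If $f\in\mathcal F_\beta$, then (2.9) shows that, with probability at least $1/2$, $|z_l'|\le Ca_l$ for all $l\le k$. On this event

$$V(z')\ge V_1(z')\ge\frac c{a_1a_2\Lambda_0}\ge c\rho Q_0.$$

By (2.1) with $p=1/3$, we obtain a correction satisfying

$$G_\mu(g,f)\ge c\rho Q_0\,1\{f\in\mathcal F_\beta\}-C\kappa\qquad\text{on }\mathcal F_\alpha.$$

Remark 2.3 completes the proof. □

### 2.3. A Bound for All Estimators

**Theorem 2.3.** *Assume $A_1$ and $A_2$. Let $0\le\lambda\le q_0$, and in (1.3) and (2.13) take $Q_k=q_k+\kappa+\lambda$. Every $g$ with $G_\mu(g,f)\ge-\lambda$ on $\mathcal F_\alpha$ satisfies*

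$$\inf_{f\in\mathcal F_\beta}G_\mu(g,f)\le CQ_0\,\rho\log(e/\rho).\tag{2.13}$$

The proof has two parts. A capacity bound limits the total gain along a family of densities with one or two steep steps. Analyticity of the likelihood then prevents this total from concentrating on the smooth members of the family.

**Lemma 2.3.** *Let $k\in\{1,2\}$ and let $\ell\ge1$ be an integer. If $\Psi$ is holomorphic near the closed polydisc of radius $8\ell$ in $\mathbb C^k$, and $|\Psi|\le B$ there, then*

$$|\Psi(0)|\le C\int_{[-\ell,\ell]^k}|\Psi(t)|\prod_l\frac{dt_l}{1+t_l^2}+CBe^{-2\ell}.$$

*Proof.* Let $k=1$. The Taylor polynomial $P$ of degree $\ell-1$ differs from $\Psi$ on $[-\ell,\ell]$ by at most $2B8^{-\ell}$. The function $P(\ell\sin\phi)\cos^2\phi$ is a trigonometric polynomial of degree at most $\ell+1$. It is reproduced by a de la Vallée Poussin kernel whose modulus on $[-\pi,\pi]$ is at most $C\ell/(1+\ell^2\phi^2)$. Hence

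$$|P(0)|\le C\int_{-\pi}^{\pi}\frac{|P(\ell\sin\phi)|\,\ell|\cos\phi|}{1+\ell^2\sin^2\phi}\,d\phi=2C\int_{-\ell}^{\ell}\frac{|P(t)|}{1+t^2}\,dt.$$

This proves the case $k=1$. For $k=2$, apply it in each variable. □

In the next lemma, $\operatorname{var}$ denotes variance under the uniform law on $[0,1]$.

**Lemma 2.4.** *Let $k\in\{1,2\}$, let $\ell\ge1$ be an integer, and let $\lambda\ge0$, $0<\sigma_1\le\sigma_k$ and $\sqrt\ell\,\sigma_k\le Kr$. Suppose that there are Borel sets $I_l$ with union $I$, positive numbers $m_l\ge\mu(I_l)$, and smooth functions $u_l,v_l$, for $l\le k$, such that*

1. $\displaystyle\lambda+\int_I\operatorname{var}\Big(1_{[0,x]}-\sum_l1_{I_l}(x)u_l\Big)d\mu(x)+\int_{I^c}(\delta\wedge h_\beta)\,d\mu\le Kr^{-2}$;
2. $m_l\int_0^1(u_l-v_l)^2\le K\sigma_l^{-2}$;
3. $\sqrt{m_l/n}\,(\|u_l\|_\alpha+\|v_l\|_\alpha)\le K/r$ *and* $\sqrt{m_l/n}\,\|v_l\|_\beta\le K\sqrt\ell/\sigma_l$.

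*Put $\mathrm{cap}=1/r$ if $k=1$, and $\mathrm{cap}=1/\log(e+r/(\sqrt\ell\,\sigma_2))$ if $k=2$. If $G_\mu(g,f)\ge-\lambda$ on $\mathcal F_\alpha$, then*

$$\inf_{f\in\mathcal F_\beta}G_\mu(g,f)\le C\Big(\frac{\ell^{k/2}\,\mathrm{cap}}{\sigma_1\cdots\sigma_k}+\frac{\ell e^{-2\ell}}{\sigma_1^2}+\frac1{r^2}\Big).$$

*Proof. Step 1: the family.* Put $w_l=u_l-v_l$. With the random function $\Phi$ of Theorem 2.1, let

$$f_{\theta,\eta}\propto\exp\Big\{\Phi+\sum_l\sqrt{m_l/n}\,(\theta_lv_l+\eta_lw_l)\Big\},\qquad\theta,\eta\in\mathbb R^k.$$

By condition 3, there is $c_1>0$ such that $f_{\theta,\eta}\in\mathcal F_\alpha$ for $|\theta|,|\eta|\le2c_1r$. All real parameters below lie in this range. Put $\tau_l=\epsilon\sigma_l/\sqrt\ell$ and $P=\prod_l[-\tau_l,\tau_l]$. For a small constant $\epsilon$, we have $f_{\theta,0}\in\mathcal F_\beta$ for $\theta\in P$, and $10\ell P$ lies in the ball of radius $c_1r$.

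Define

$$\bar g_l=\sqrt{n/m_l}\int_{I_l}g\,d\mu,\qquad B(\theta,\eta)=E_\Phi E_{\theta,\eta}\bar g,\qquad\Gamma=-2\sum_l(\partial_{\theta_l}+\partial_{\eta_l})B_l+C_1r^{-2}.$$

Integrate (2.6) over $x\in I$ with $u=\sum_l1_{I_l}(x)u_l$, and use (2.7) on $I^c$. We have $|\bar g|^2\le2n\int_Ig^2d\mu$. So, for $C_1$ large, condition 1 gives

$$\Gamma\ge E_\Phi G_\mu+\lambda+\tfrac14E_\Phi E_{\theta,\eta}|\bar g|^2.$$

In particular,

$$\Gamma\ge\tfrac14E_\Phi E_{\theta,\eta}|\bar g|^2\ge\tfrac14|B|^2,\qquad\Gamma(\theta,0)\ge\inf_{\mathcal F_\beta}G_\mu\quad(\theta\in P).\tag{2.14}$$

*Step 2: capacity.* Fix $|\zeta|\le c_1r$, and let $\varphi$ be a Lipschitz function supported in $|\eta|\le c_1r$. Integration by parts on the plane $\theta=\eta+\zeta$ gives

$$\int\varphi^2\Gamma\,d\eta=4\int\varphi\,\nabla\varphi\cdot B\,d\eta+C_1r^{-2}\int\varphi^2d\eta.$$

By (2.14), the first term on the right is at most $\frac12\int\varphi^2\Gamma+32\int|\nabla\varphi|^2$.

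For $k=1$, take a trapezoid $\varphi$ equal to one on $|\eta|\le c_1r/2$. For $k=2$, take

$$\varphi(\eta)=\min\Big\{1,\frac{\log_+(c_1r/|\eta|)}{\log(c_1r/(2\ell\tau_2))}\Big\}.$$

In both cases we get $\int_{\ell P}\Gamma(\eta+\zeta,\eta)\,d\eta\le C\,\mathrm{cap}$.

Put $\omega(\eta)=\prod_l(1+\eta_l^2/\tau_l^2)^{-1}$ and $\mathcal E=\mathrm{cap}/|P|$, where $|P|$ is the volume of $P$. For $\theta\in P$ we have $\omega(\eta)\le C\omega(\theta-\eta)$. The substitution $\zeta=\theta-\eta$ therefore yields

$$|P|^{-2}\int_P\int_{\ell P}\Gamma(\theta,\eta)\,\omega(\eta)\,d\eta\,d\theta\le C\mathcal E.\tag{2.15}$$

*Step 3: analyticity.* Let $\theta,\eta'\in P$, and let $\eta$ be complex with $|\eta_l|\le9\ell\tau_l$. For fixed $\Phi$, and with expectations under $f_{\theta,\eta'}$, put

$$W=\sum_l(\eta_l-\eta_l')\sqrt{m_l/n}\,(w_l-Ew_l).$$

Conditions 2 and 3 give $|W|\le C\epsilon$ and $nE|W|^2\le C\epsilon^2\ell$. The holomorphic extension in $\eta$ of $E_{\theta,\eta}\bar g$ is

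$$E\Big[\bar g\prod_ie^{W(X_i)}\Big]\Big/(Ee^W)^n .$$

Both $Ee^W$ and $Ee^{2\operatorname{Re}W}$ equal $1+O(E|W|^2)$. For small $\epsilon$, Cauchy–Schwarz and (2.14) thus give

$$|B(\theta,\eta)|\le2e^{\ell}\,\Gamma(\theta,\eta')^{1/2}.$$

By Cauchy's estimate, the same bound divided by $\tau_1$ holds for the first derivatives of $B$ in $\eta$ on the polydisc $|\eta_l|\le8\ell\tau_l$.

Let $b$ be a smooth probability density supported in $P$ with $b+\tau_1|\nabla b|\le C/|P|$. Put $\bar\Gamma(\eta)=\int b(\theta)\Gamma(\theta,\eta)\,d\theta$. Move the derivatives in $\theta$ onto $b$, average the preceding bounds over $\eta'\in P$, and use (2.15). On the same polydisc we obtain

$$|\bar\Gamma(\eta)|\le Ce^\ell\sqrt{\mathcal E}/\tau_1+Cr^{-2}.$$

Lemma 2.3, in the variables $\eta_l/\tau_l$, and (2.15) now give

$$\bar\Gamma(0)\le C\big(\mathcal E+e^{-\ell}\sqrt{\mathcal E}/\tau_1+r^{-2}\big)\le C\big(\mathcal E+e^{-2\ell}\tau_1^{-2}+r^{-2}\big).$$

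The second inequality in (2.14) finishes the proof. □

*Proof of Theorem 2.3.* We first verify conditions 1–3, for $k=1$ and for $k=2$, with $\sigma_l=Q_{l-1}^{-1/2}$ and $r=Q_k^{-1/2}$.

Let $Y=\{y_1,\dots,y_k\}$ attain $q_k$, and put

$$A=\{x:\ \delta(x)\ge h_\alpha,\ \operatorname{dist}(x,Y)<\delta(x)\wedge h_\beta\}.$$

Split $A$ into cells $A^{(l)}$ according to the nearest $y_l$. Label the cells so that their masses $\mu_l$ satisfy $\mu_1\ge\mu_k$. Then

$$\sum_l\int_{A^{(l)}}|x-y_l|\,d\mu\le q_k,\qquad h_\alpha\mu(A)\le\kappa,\qquad\int_{A^c}(\delta\wedge h_\beta)\,d\mu\le q_k+\kappa.\tag{2.16}$$

Put $t_l=D(y_l,\{y_1,\dots,y_{l-1}\})$. For every set $Z$ the function $D(\cdot,Z)$ is 1-Lipschitz, so

$$\mu_lD(y_l,Z)\le q_k+\int D(x,Z)\,d\mu(x).$$

Taking $Z=\emptyset$ gives $\mu_lt_l\le2q_0$.

If $k=2$, take also $Z=\{y\}$ attaining $q_1$. Then $\mu_lD(y_l,\{y\})\le2q_1$ for both $l$. Either $D(y_l,\{y\})=D(y_l,\emptyset)\ge t_l$ for some $l$, or

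$$t_2\le|y_1-y|+|y_2-y|=D(y_1,\{y\})+D(y_2,\{y\}).$$

Since $\mu_1\ge\mu_2$, both cases give $\min_l\mu_lt_l\le4q_1$.

If $t_l=h_\beta$, set $u_l=H_{y_l,h_\alpha}$ and $v_l=H_{y_l,h_\beta}$. Otherwise choose $y_l'\in\{0,1,y_1,\dots,y_{l-1}\}$ at distance $t_l$ from $y_l$, and set $u_l=H_{y_l,h_\alpha}-H_{y_l',h_\alpha}$ and $v_l=0$. Take $I_l=A^{(l)}$, except that $I_1=A$ when $k=2$ and $y_2'=y_1$. Put $m_l=2\mu_l+\kappa$.

For $x\in A^{(l)}$, the function $\sum_j1_{I_j}(x)u_j$ is $H_{y_l,h_\alpha}$, possibly minus $H_{0,h_\alpha}$ or $H_{1,h_\alpha}$. The variance in condition 1 is thus at most $C(|x-y_l|+h_\alpha)$, and (2.16) proves that condition. Moreover,

$$\int(u_l-v_l)^2\le t_l+h_\alpha,\qquad\|u_l\|_\alpha+\|v_l\|_\alpha\le C\sqrt{nh_\alpha},\qquad\|v_l\|_\beta\le C\sqrt{nt_l},$$

while $m_lh_\alpha\le3\kappa$ and $m_lt_l\le2\mu_lt_l+\kappa$. If necessary, exchange the two labels now, so that the smaller $\mu_lt_l$ comes second. Conditions 2 and 3 follow.

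Apply Lemma 2.4 with $k=1$ and the integer $\lceil\log(eQ_0/Q_1)\rceil\le2Q_0/Q_1$. This gives

$$\inf_{\mathcal F_\beta}G_\mu\le C\sqrt{Q_0Q_1\log(eQ_0/Q_1)}.\tag{2.17}$$

Now let $\ell=\lceil\log(e/\rho)\rceil$, so that $\log(eQ_0/Q_1)\le2\ell$. If $Q_1/Q_2\le\ell^2$, then $\sqrt{Q_0Q_1}\le C\sqrt\ell\,\rho Q_0$, and (2.17) implies (2.13).

If $Q_1/Q_2>\ell^2$, use $k=2$. Then $r/(\sqrt\ell\,\sigma_2)\ge(Q_1/Q_2)^{1/4}$, and Lemma 2.4 gives the bound

$$C(\ell\rho Q_0+\ell e^{-2\ell}Q_0+Q_2).$$

Since $e^{-2\ell}\le\rho$ and $Q_2\le\rho Q_0$, this proves (2.13). □

**Corollary 2.1.** *Assume $A_1$, and let $\mu_n$ be any sequence satisfying $A_2$, with $Q_k$ as in (1.2).*

*(a) We have $\liminf\mathrm{eff}_n(\mu_n)>0$ if and only if $\liminf Q_2/Q_0>0$.*

*(b) Suppose that $Q_2/Q_0\to0$. For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$, every estimator that gains at least $\epsilon\mathcal M_n$ throughout $\mathcal F_\beta$ has gain at most $-\epsilon'\mathcal M_n$ at some $f\in\mathcal F_\alpha$.*

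*Proof.* Formula (1.3) gives $Q_2/Q_0\le\rho\le2/\log(eQ_0/Q_2)$. Part (a) follows from (1.4). For (b), apply Theorem 2.3 with $\lambda=\epsilon'\mathcal M_n$ and $\epsilon'$ small. □

Part (b) applies to every boundary correction and every bandwidth selector.

### 2.4. Adaptation to a Whole Range of Smoothness

When $\mu$ charges three separated sets, a single estimator serves all orders in $[\alpha,\beta]$.

**Theorem 2.4.** *Assume $A_1$ and $A_2$. Suppose that three Borel sets, each of $\mu$-mass at least $p>0$, are at distance at least $w>0$ from one another and from $\{0,1\}$. Then there is a correction $g$ such that*

$$G_\mu(g,f)\ge c\,p\,(w\wedge h_s)\qquad\text{for all }s\in[\alpha,\beta]\text{ and }f\in\mathcal F_s.$$

*Proof.* If $w<h_\alpha$, use $g^\alpha$. Otherwise draw $x_l$ from the normalized restriction of $\mu$ to the $l$th set, and take $m_l=1$. Use all the bandwidths $d_j=4^jh_\alpha\le w\wedge h_\beta$, $j\ge0$, with $a_j=d_j^{-1/2}$. Let $z_j\in\mathbb R^3$ collect the statistics at level $j$. Put

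$$p_j=a_j^2+|z_j|^2,\qquad U=\sum_j(a_j/p_j)^{1/4},\qquad\pi_j=(a_j/p_j)^{1/4}/U,$$

$$\gamma=\frac12\sum_j\frac{\pi_jz_j}{p_j},\qquad V=\frac14\sum_j\frac{\pi_j}{p_j},\qquad R=\sum_j\frac{\pi_j}{\sqrt{p_j}}.$$

We have $\gamma=-\sum_j\nabla_{z_j}\log U$. The Laplacian of $p_j^{-1/4}$ in $\mathbb R^3$ is at most $-\frac14p_j^{-5/4}$, so $\operatorname{Div}\gamma\ge V$. Also $|\gamma|^2\le R^2\le4V$.

The first derivatives of $\pi_i$ in $z_j$ are bounded by $C\pi_i(1\{i=j\}+\pi_j)/\sqrt{p_j}$. Its second derivatives in $z_j,z_{j'}$ are bounded by $C\pi_i/\sqrt{p_jp_{j'}}$. These bounds give (2.10) and $|\nabla_{z_j}\gamma|\le CV$. Hence Lemma 2.1 applies with $\kappa'=0$.

Let $f\in\mathcal F_s$, and let $j$ be the largest index with $d_j\le w\wedge h_s$. By (2.9), at $z=z'$ we have $p_j\le C_1a_j^2$ with probability at least $1/2$. On this event, the index $j$ contributes at least $ca_j^{-1/4}$ to $U$. The indices with $p_i>C_1a_j^2$ together contribute at most

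$$\sum_ia_i^{1/4}\max(a_i,a_j)^{-1/2}\le Ca_j^{-1/4}.$$

So the indices with $p_i\le C_1a_j^2$ carry $\pi$-mass at least $c$, and $V\ge cd_j$.

By (2.1), we obtain a correction whose gain is at least $cp(w\wedge h_s)-Cph_\alpha$. Since $ph_\alpha\le\kappa$, Remark 2.3 finishes the proof. □

### 2.5. The Exact Order for Two Points

**Theorem 2.5.** *Assume $A_1$, and let $\mu=[t]+[1-t]$ with $\sqrt{h_\alpha h_\beta}\le t\le1/3$. Put $\ell=\lceil\log\log n\rceil$, $h=(n\ell)^{-1/(2\beta+1)}$ and $d=t\wedge h$. Then $\mathcal S_n\asymp\ell d/\log n$. In particular,*

$$\mathrm{eff}_n\asymp\frac{\log\log n}{\log n}\quad\text{if }t=\sqrt{h_\alpha h_\beta},\qquad\mathrm{eff}_n\asymp\frac{(\log\log n)^{2\beta/(2\beta+1)}}{\log n}\quad\text{if }t=\tfrac13.$$

In both cases $\rho\asymp1/\log n$. So the upper bound in (1.4) is attained, and the order of $\rho$ alone does not determine the remaining logarithmic factor.

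*Proof.* Write $x_1=t$ and $x_2=1-t$, and take $m_1=m_2=1$. Note that $d/h_\alpha\ge n^c$.

For the upper bound, use Lemma 2.4 with $\lambda=0$, $I_l=\{x_l\}$, $\sigma_l=d^{-1/2}$ and $r=h_\alpha^{-1/2}$. If $t\ge h$, take $u_l=H_{x_l,h_\alpha}$ and $v_l=H_{x_l,h}$, for which $\|v_l\|_\beta\le C\sqrt{n\ell h}$. If $t<h$, take $u_l=H_{x_l,h_\alpha}-H_{l-1,h_\alpha}$ and $v_l=0$. The lemma gives $\mathcal S_n\le C\ell d/\log n$.

For the lower bound, put $\Psi=(\psi_{x_1,d},\psi_{x_2,d})$ and $b=\sqrt{nd}\,E\Psi$. Apply Lemmas 2.1 and 2.2 with $k=2$, $a_1=a_2=d^{-1/2}$ and $a_3=h_\alpha^{-1/2}$. Here $V_2+h_\alpha\ge a_2^2/(\Lambda_0p_2^2)$. By Jensen's inequality, the resulting correction $g_1$ satisfies

$$G_\mu(g_1,f)\ge\frac{cd}{\log n}(1+|b|)^{-4}-Ch_\alpha\qquad(f\in\mathcal F_\alpha).\tag{2.18}$$

A second correction concentrates this gain near $b=0$. Let $1\le m\le\ell$, and put

$$y_i=\frac{\sqrt{nmd}}N\Psi(X_i),\qquad\Sigma=\sum_{i\le N}y_i,\qquad\vartheta=E\Sigma=\sqrt m\,b,\qquad W=\sum_{i\le N}|y_i|^2.$$

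By (2.2), $|y_i|\le1$, $EW\le Cm$ and $|\vartheta|^2/N\le n^{-c}$. On $\mathcal F_\beta$ we also have $|\vartheta|\le C_1$.

Fix a smooth, real, even function $\omega$ supported in the unit disc such that $\Omega(v)=\int\omega(u)e^{\mathrm iu\cdot v}du$ is nonnegative, and is at least $1$ for $|v|\le C_1$. A multiple of the convolution square of a narrow even bump has these properties. Fix also a smooth even cutoff $\chi$ supported in the unit disc and equal to $1$ near $0$. Define

$$\Xi(u)=\omega(u)\{1-\chi(\sqrt m\,u)\}\frac u{|u|^2},\qquad T=-\mathrm i\sqrt{md}\int\Xi(u)\prod_{i\le N}(1+\mathrm iu\cdot y_i)\,du.$$

The statistic $T$ is real because $\Xi$ is odd, and $\|\Xi\|_{C^4}\le Cm^{5/2}$. By independence, (2.3) and (2.4),

$$S(T)=md\int\Xi(u)^\top M'u\,(1+\mathrm iu\cdot\vartheta/N)^{N-1}du,$$

where the matrix $M'_{lj}=-r_lE[\xi_{x_l}\Psi_j]$ is the identity plus $O(n^{-c})$.

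Taking logarithms shows that $e^{-\mathrm iu\cdot\vartheta}(1+\mathrm iu\cdot\vartheta/N)^{N-1}=1+O(n^{-c})$ in $C^4$ of the unit disc. Four integrations by parts give

$$S(T)=md\,\Omega(\vartheta)-d\int\omega(u/\sqrt m)\chi(u)e^{\mathrm iu\cdot b}du+O\big(d\,m^{7/2}n^{-c}(1+|\vartheta|)^{-4}\big).$$

Treating the remaining integral in the same way, we get

$$S(T)\ge md\,\Omega(\vartheta)-Cd(1+|b|)^{-4}.\tag{2.19}$$

Next write $\prod_i(1+\mathrm iu\cdot y_i)=e^{\mathrm iu\cdot\Sigma}Z(u)$. On the unit disc, $|Z|\le e^{W/2}$, and the first and second derivatives of $\log Z$ are bounded by $W$. Two integrations by parts give $|T|\le C\sqrt d\,m^3e^W(1+|\Sigma|)^{-2}$.

The $y_i$ are independent and bounded, so $Ee^{4W}+Ee^{|\Sigma-\vartheta|}\le Ce^{Cm}$. Use $(1+|\Sigma|)^{-1}\le(1+|\Sigma-\vartheta|)/(1+|\vartheta|)$ and Cauchy–Schwarz. For some $C_2\ge1$ this gives

$$E|T|^2\le Cd\,e^{C_2m}(1+|b|)^{-4}.\tag{2.20}$$

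Choose $m=\ell/C_2$, so that $e^{C_2m}\le e\log n$. Let $g_2$ be the correction attached to $\epsilon T/\log n$, with $0<\epsilon\le1$. By (2.8), (2.19) and (2.20),

$$G_\mu(g_2,f)\ge\frac{\epsilon d}{\log n}\big\{2m\,\Omega(\vartheta)-C(1+|b|)^{-4}\big\}-\frac Cn.$$

For small $\epsilon$, the negative term in braces is absorbed by (2.18). Thus $(g_1+g_2)/2$ gains at least $c\,\ell d\,\Omega(\vartheta)/\log n-Ch_\alpha$ on $\mathcal F_\alpha$. Remark 2.3 completes the proof. □

## 3. APPLICATION TO POINTS AND WINDOWS

By (1.4), comparing error criteria only requires computing (1.2).

As an example, let $\mu$ be Lebesgue measure on $(1-t-w,1-t)$, with $t\ge0$ and $t+w\le1/2$. Direct integration gives

$$q_0\asymp w\min(t+w,h_\beta),\qquad\kappa\asymp w\min(t+w,h_\alpha).$$

One centre placed in the window gives $q_1\le w\min(w,h_\beta)$. At least half of the window is at distance $w/16$ or more from any four given points, so $q_2\ge cw\min(w,h_\beta)$. Hence $Q_1\asymp Q_2$, and

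$$\rho^2\asymp\frac{\min(w,h_\beta)+\min(t+w,h_\alpha)}{\min(t+w,h_\beta)}.\tag{3.1}$$

The two window rows of Table 1 follow from (3.1), and the other rows follow directly from (1.2).

**TABLE 1.** Order of $\rho$. Constants may depend on the objects described as fixed.

| Weight $\mu$ | Order of $\rho$ |
|---|---|
| One point $x$, possibly depending on $n$ | $\{(\delta(x)\wedge h_\alpha)/(\delta(x)\wedge h_\beta)\}^{1/2}$ |
| Two fixed points with fixed masses | $1/\log n$ |
| Fixed measure with at least three support points | $1$ |
| $[\frac12-w_2]+[\frac12]+[\frac12+w_1]$, with $h_\alpha\le w_1\le w_2\le h_\beta$ | $(w_2/h_\beta)^{1/2}/\log(ew_2/w_1)$ |
| Window of width $w$ at a fixed positive distance from the endpoints | $\min\{1,(w+h_\alpha)/h_\beta\}^{1/2}$ |
| Boundary strip $(1-w,1)$, any $w\le\frac12$ | $1$ |

Take $\alpha=1$ and $\beta=2$. At a fixed interior point, the best uniform reduction of the mean squared error on $\mathcal F_2$ has order $n^{-6/5}$. If the estimator must be safe on $\mathcal F_1$, the best reduction is $n^{-19/15}$, up to a logarithmic factor. For an interior window of width $n^{-1/4}$, the safe fraction is $n^{-1/40}$, again up to a logarithmic factor. For the boundary strip of the same width, it stays away from zero.

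In the third and last rows, Theorem 2.4 gives more. One safe estimator attains the order of the minimax gain for every $s\in[\alpha,\beta]$.

## 4. CONCLUSIONS

For Hölder densities bounded away from zero, safe adaptation is governed by three numbers attached to the weight measure. A fixed fraction of the gain can be kept exactly when two well-placed points cannot make $Q_2$ negligible compared with $Q_0$. When $Q_2/Q_0\to0$, any rule that keeps such a fraction must lose a comparable amount to the empirical distribution function at some rougher density. The boundary strip, where the classical kernel estimator is most biased, always satisfies the criterion.

The results concern orders of magnitude for large $n$. We have not determined sharp constants, nor the exact logarithmic factor in (1.4) for every measure. Densities that vanish at an endpoint are not covered, and no numerical performance is claimed.
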